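# ON THE EQUIVALENCE, UP TO BREAKDOWN, OF A QUASI-NEWTON INVERSE LEAST SQUARES VARIANT AND GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haelterman, Degroote, Van Heule, and Vierendeels modified the quasi-Newton inverse least squares method (QN-ILS) so as to reproduce the generalized minimal residual method (GMRes) with one matrix-vector product per step. For nonsingular linear systems in exact arithmetic, we prove in a few lines that every iterate of their variant is the corresponding GMRes iterate. The reason is that all rank-one updates made so far vanish on the current residual. The variant breaks down exactly when GMRes stagnates, which is also exactly when the approximate inverse Jacobian is singular before convergence. A known change of search direction at such steps gives the equivalence for every nonsingular system, with the same number of products.

**Key words.** quasi-Newton method, generalized minimal residual method, generalized conjugate residual method, rank-one update, stagnation

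**AMS subject classifications.** 65F10, 90C53

## 1. Introduction.

We consider the linear system

$$Ap-b=0, \tag{1.1}$$

with $A\in\mathbb{R}^{n\times n}$ nonsingular, $b\in\mathbb{R}^n$, and solution $p^*$. Arithmetic is exact, all methods start from the same point $p_0$, and cost is the number of products with $A$. An iterate $p_s$ has residual $r_s=Ap_s-b$ and error $e_s=p_s-p^*$. A quasi-Newton method takes the steps

$$p_{s+1}=p_s-M_sr_s, \tag{1.2}$$

in which $M_s$ stands in for $A^{-1}$.

Haelterman, Degroote, Van Heule, and Vierendeels [6] compared one such method, QN-ILS [3], with GMRes [12]. They showed that both search the same Krylov subspace. Their main conclusion is that a variant of QN-ILS with several step-length parameters is identical to GMRes and has the same cost. Their argument passes through a projector formula for $M_s$, secant identities, a recurrence for the errors, an induction on polynomials, and the conversion of $M_s$ to rank-one form. It also relies on the nonsingularity of $M_s$.

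Our proof (Theorem 5.1) uses none of these. In the variant one always has

$$M_sr_s=-r_s, \tag{1.3}$$

so the quasi-Newton matrix drops out and only a dimension count is left. This covers every iterate that the variant produces. If the $M_s$ are nonsingular, as they are taken to be in [6], the variant also runs all the way to $p^*$ (Corollary 5.3). That premise can fail, and we show how to obtain an equivalent of GMRes without it (Theorem 5.4).

The shortest earlier arguments known to us concern unmodified QN-ILS, which is a form of Anderson acceleration [1, 11]. They are due to Walker and Ni [14] and to Potra and Engler [10]; see [2] for a recent extension. They start from the explicit least squares form of the step and identify an auxiliary sequence with GMRes. To carry them over to the variant, one would first have to show that its recursively defined $M_s$ has this form. With (1.3) we need neither that verification nor an auxiliary sequence.

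The dimension count itself is standard. It is used in [10], and it underlies the generalized conjugate residual method (GCR) [5], to which (1.3) reduces the variant. We know of no earlier statement of (1.3) for this algorithm, but it has precedents. Another rank-one method was linked to GMRes by Eirola and Nevanlinna [4] and by Vuik and van der Vorst [13], and update terms also vanish by orthogonality in the classical relation between BFGS and conjugate gradients [9].

Section 2 fixes the notation and section 3 recalls GMRes. Section 4 recovers, for completeness, the Krylov subspace theorems of [6] for unmodified QN-ILS. Section 5, which does not depend on section 4, contains the main proof and the treatment of breakdown. Two examples follow in section 6.

## 2. Introductory definitions and properties.

We write $\langle\cdot,\cdot\rangle$ for the Euclidean scalar product and $\mathcal{R}(\cdot)$ for the range of a matrix.

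**Definition 2.1.** *The Krylov subspaces of the problem are $\mathcal{K}_0=\{0\}$ and*

$$\mathcal{K}_s=\operatorname{span}\{r_0,Ar_0,\dots,A^{s-1}r_0\},\qquad s\ge1.$$

Two properties can be read off from the spanning vectors.

- **(K1)** $\mathcal{K}_{s+1}$ contains $r_0$, $\mathcal{K}_s$, and $A\mathcal{K}_s$. It therefore contains the residual of every point of $p_0+\mathcal{K}_s$.
- **(K2)** $\dim\mathcal{K}_{s+1}\le\dim\mathcal{K}_s+1$. In particular, any $s$ linearly independent vectors of $\mathcal{K}_s$ span it.

## 3. The generalized minimal residual method.

The GMRes iterate $p_s^G$ minimizes the Euclidean norm of the residual over $p_0+\mathcal{K}_s$. Its residual $r_s^G$ is thus the shortest vector of $r_0+A\mathcal{K}_s$, which is the only vector of that set orthogonal to $A\mathcal{K}_s$. As $A$ is nonsingular,

$$p=p_s^G\quad\Longleftrightarrow\quad p\in p_0+\mathcal{K}_s\ \text{ and }\ Ap-b\perp A\mathcal{K}_s. \tag{3.1}$$

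For example, let $P$ be the orthogonal projection on $A\mathcal{K}_{s+1}$. Then (3.1) gives $p_{s+1}^G=p_s^G-A^{-1}Pr_s^G$, so GMRes has the quasi-Newton form (1.2); cf. [6, section 3].

We say that GMRes *stagnates* at $s\ge1$ if $r_s^G=r_{s-1}^G\ne0$. The following lemma is needed only to discuss breakdown. Both parts are known in the theory of simpler GMRes [8, 15].

**Lemma 3.1.** *Let $s\ge1$ and $r_s^G\neq0$.*

(a) *If $\ell\in A\mathcal{K}_s$ is nonzero and orthogonal to $A\mathcal{K}_{s-1}$, then $\ell\notin\mathcal{K}_s$.*

(b) *$r_s^G\in\mathcal{K}_s$ if and only if GMRes stagnates at $s$.*

*Proof.* By (K2), $A\mathcal{K}_s=A\mathcal{K}_{s-1}+\operatorname{span}\{\ell\}$. If $\ell\in\mathcal{K}_s$, then $A\mathcal{K}_s\subset\mathcal{K}_s$ by (K1), and equality holds because $A$ is nonsingular. Then $r_s^G\in r_0+A\mathcal{K}_s=A\mathcal{K}_s$ is orthogonal to itself, a contradiction. This proves (a).

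For (b), put $\ell=r_s^G-r_{s-1}^G$. This vector lies in $A\mathcal{K}_s$ and is orthogonal to $A\mathcal{K}_{s-1}$. Since $r_{s-1}^G\in\mathcal{K}_s$, we have $r_s^G\in\mathcal{K}_s$ exactly when $\ell\in\mathcal{K}_s$, and by (a) this means $\ell=0$. □

## 4. The quasi-Newton inverse least squares method.

**4.1. Description of the algorithm.** Put $A_H=A+I$ and, for $1\le s\le n$,

$$X_s=[\,p_s-p_{s-1}\,|\dots|\,p_s-p_0\,],\qquad V_s=[\,r_s-r_{s-1}\,|\dots|\,r_s-r_0\,]=AX_s.$$

QN-ILS [6, Algorithm 4.1] is the iteration (1.2) with

$$M_0=-I,\qquad M_s=(X_s+V_s)(V_s^TV_s)^{-1}V_s^T-I. \tag{4.1}$$

It stops when the residual is zero. For $s\ge 1$, forming $p_{s+1}$ requires $V_s$ to have linearly independent columns.

**4.2. Comparing QN-ILS with GMRes.** The next statement contains Theorems 4.9 and 4.10 of [6], without their assumption that the approximate inverse Jacobian is nonsingular. Formula (4.2) is that of Walker and Ni [14], and the proof is essentially that of [10, Proposition 4.2].

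**Theorem 4.1.** *Let $0\le s\le n$, and suppose that QN-ILS produces $p_{s+1}$. Then*

$$p_{s+1}=p_s^G+r_s^G. \tag{4.2}$$

*Consequently,*

$$p_{s+1}\in p_0+\mathcal{K}_{s+1},\qquad e_{s+1}\in e_0+\mathcal{K}_{s+1},\qquad r_{s+1}\in r_0+A\mathcal{K}_{s+1}, \tag{4.3}$$

*and, if $A_H$ is nonsingular, $r_{s+1}\perp(A_H^T)^{-1}A\mathcal{K}_s$.*

*Proof.* By (K1), (4.2) implies (4.3). We prove (4.2) by induction, starting from $p_1=p_0+r_0$. For $s\geq1$, the $s$ independent columns of $X_s$ lie in $\mathcal{K}_s$ by the earlier instances of (4.3), so they span it. Let $c=(V_s^TV_s)^{-1}V_s^Tr_s$. The point $p_s-X_sc$ lies in $p_0+\mathcal{K}_s$, and its residual $r_s-V_sc$ is orthogonal to $\mathcal{R}(V_s)=A\mathcal{K}_s$. By (3.1) this point is $p_s^G$, and (4.1) gives

$$p_{s+1}=(p_s-X_sc)+(r_s-V_sc)=p_s^G+r_s^G.$$

It follows that $r_{s+1}=A_Hr_s^G$. If $A_H$ is nonsingular, then $\langle r_{s+1},(A_H^T)^{-1}y\rangle=\langle r_s^G,y\rangle=0$ for all $y\in A\mathcal{K}_s$. □

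If $p_{n+1}$ is produced, then $\mathcal{K}_n=\mathbb{R}^n$ and $p_{n+1}=p^*$. The restriction $s\le n$ therefore loses nothing.

## 5. Adding several step-length parameters to QN-ILS.

**5.1. The variant and its iterates.** The following is Algorithm 5.2 of [6], with the optimal parameters of [6, (5.4)].

**Algorithm 5.1.** *QN-ILS with several step-length parameters.*

1. Compute $r_0=Ap_0-b$. Put $M_0=-I$ and $s=0$.
2. While $r_s\neq0$, carry out step $s$:
   - a. $\Delta_s=M_sr_s$.
   - b. $q_s=A\Delta_s$ and $Q_s=[\,q_0\,|\dots|\,q_s\,]$.
   - c. $[\theta_{s,0}\ \dots\ \theta_{s,s}]^T=(Q_s^TQ_s)^{-1}Q_s^Tr_s$.
   - d. $p_{s+1}=p_s-\sum_{i=0}^s\theta_{s,i}\Delta_i$ and $r_{s+1}=r_s-\sum_{i=0}^s\theta_{s,i}q_i$.
   - e. Orthonormalize $q_s$ against $L_1,\dots,L_s$ to obtain $L_{s+1}$.
   - f. $M_{s+1}=M_s+\dfrac{(\Delta_s-M_sq_s)L_{s+1}^T}{\langle q_s,L_{s+1}\rangle}$.
   - g. Increase $s$ by one.

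Line d maintains $r_s=Ap_s-b$. Each step needs one product with $A$, as in GMRes. Lines c, e, and f are defined exactly when $q_0,\dots,q_s$ are linearly independent, or equivalently when $\Delta_0,\dots,\Delta_s$ are. Otherwise we say that step $s$ *breaks down*.

We can now prove the main theorem, using only (K1), (K2), and (3.1).

**Theorem 5.1.** *If Algorithm 5.1 reaches the iterate $p_s$, then*

$$M_sr_s=-r_s,\qquad \operatorname{span}\{\Delta_0,\dots,\Delta_{s-1}\}=\mathcal{K}_s,\qquad p_s=p_s^G.$$

*Proof.* Lines c and d make $r_s$ orthogonal to $q_0,\dots,q_{s-1}$, and hence to $L_1,\dots,L_s$. Every update made so far in line f therefore vanishes on $r_s$, and $M_sr_s=M_0r_s=-r_s$.

Suppose that $\Delta_0,\dots,\Delta_{s-1}$ span $\mathcal{K}_s$, as is the case for $s=0$. Then $p_s\in p_0+\mathcal{K}_s$ and $r_s\perp A\mathcal{K}_s$, so $p_s=p_s^G$. If step $s$ is completed, then $\Delta_s=-r_s\in\mathcal{K}_{s+1}$ by (K1). Thus $\Delta_0,\dots,\Delta_s$ are $s+1$ independent vectors of $\mathcal{K}_{s+1}$, and they span it by (K2). This completes the induction. □

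*Remark.* The factor $\Delta_s-M_sq_s$ in line f played no role, and any other vector would give the same iterates. One may even delete lines e and f and put $\Delta_s=-r_s$. What remains minimizes the residual along the span of the previous residuals, as GCR does.

**5.2. Breakdown and singularity of the approximate inverse Jacobian.** It remains to determine how far the algorithm runs. Step $0$ cannot break down, because $\Delta_0=-r_0\ne0$.

**Theorem 5.2.** *Suppose that Algorithm 5.1 reaches $p_s$, with $s\ge1$ and $r_s\ne0$. The following are equivalent:*

(i) *step $s$ breaks down;*

(ii) *GMRes stagnates at $s$;*

(iii) *$M_s$ is singular.*

*Proof.* We show that each condition is equivalent to $r_s\in\mathcal{K}_s$. For (i) this follows from Theorem 5.1. For (ii) it is Lemma 3.1(b), since $r_s=r_s^G$.

For (iii), line f gives $M_{i+1}q_i=\Delta_i$, and the later updates vanish on $q_i$. Thus $M_s$ maps $A\mathcal{K}_s$ onto $\mathcal{K}_s$. On $(A\mathcal{K}_s)^\perp$ all the updates vanish, and $M_s$ acts as $-I$. Hence

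$$\mathcal{R}(M_s)=\mathcal{K}_s+(A\mathcal{K}_s)^\perp.$$

The summands have dimensions $s$ and $n-s$, and the second contains $r_s$. If $r_s\in\mathcal{K}_s$, they share a nonzero vector, so $M_s$ is singular. If $r_s\notin\mathcal{K}_s$, the range contains $\mathcal{K}_s+\operatorname{span}\{r_s\}=\mathcal{K}_{s+1}$. It then contains both $A\mathcal{K}_s$ and $(A\mathcal{K}_s)^\perp$, so it is $\mathbb{R}^n$. □

In particular we obtain the equivalence under the premise used in [6, section 5.2].

**Corollary 5.3.** *Suppose that Algorithm 5.1 never forms a singular $M_s$ while $r_s\neq0$, or that GMRes never stagnates. Then the algorithm reaches $p^*$ in at most $n$ steps, and all its iterates are those of GMRes.*

*Proof.* Theorem 5.2 excludes breakdown. There are at most $n$ independent directions $\Delta_i$, so the loop ends with $r_s=0$ for some $s\le n$. Theorem 5.1 identifies the iterates. □

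**5.3. A variant without breakdown.** When the residual gives no new direction, Lemma 3.1(a) supplies one that has already been computed, namely $L_s$. This is the direction used by Walker and Zhou [15]. The idea of switching between it and the residual is due to Jiránek and Rozložník [7].

**Algorithm 5.2.** *Safeguarded variant.* In Algorithm 5.1, replace line a by

- a. If $s\ge1$ and $r_s=r_{s-1}$, put $\Delta_s=L_s$. Otherwise put $\Delta_s=M_sr_s$.

**Theorem 5.4.** *For every nonsingular $A$ and all $b$ and $p_0$, Algorithm 5.2 reaches $p^*$ without breakdown in at most $n$ steps. All its iterates are those of GMRes, and each step needs one product with $A$.*

*Proof.* The first paragraph of the proof of Theorem 5.1 still gives $M_sr_s=-r_s$. Suppose inductively that $\Delta_0,\dots,\Delta_{j-1}$ form a basis of $\mathcal{K}_j$ for each $j\le s$. As before, $p_s=p_s^G$.

Let $r_s\neq0$. If $s=0$, then $\Delta_0=-r_0$ is a basis of $\mathcal{K}_1$. If $s\geq1$, there are two cases.

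- If $r_s\ne r_{s-1}$, then $\Delta_s=-r_s\notin\mathcal{K}_s$ by Lemma 3.1(b).
- If $r_s=r_{s-1}$, then $\Delta_s=L_s$ is a unit vector of $A\mathcal{K}_s$ orthogonal to $A\mathcal{K}_{s-1}$. So $\Delta_s\notin\mathcal{K}_s$ by Lemma 3.1(a).

In both cases $\Delta_s\in\mathcal{K}_{s+1}$ by (K1). Hence $\Delta_0,\dots,\Delta_s$ form a basis of $\mathcal{K}_{s+1}$, and step $s$ is completed. This can happen at most $n$ times, and only line b uses $A$. □

## 6. Two illustrative examples.

**6.1. A plane rotation.** Let $u_1,u_2$ be the standard basis of $\mathbb{R}^2$, and take

$$A=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad b=-u_1,\qquad p_0=0.$$

Then $r_0=u_1$ and $p^*=u_2$. Algorithm 5.1 gives $\Delta_0=-u_1$, $q_0=L_1=-u_2$, and $\theta_{0,0}=0$. Hence

$$p_1=0,\qquad r_1=u_1,\qquad M_1=\begin{bmatrix}-1&1\\0&0\end{bmatrix}.$$

Now $\Delta_1=\Delta_0$ and step $1$ breaks down, although $p_2^G=p^*$. Formula (4.1) for unmodified QN-ILS gives the same singular $M_1$.

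The assertion of [6, section 4.6] that singularity cannot precede convergence therefore fails in general, and the hypothesis of Corollary 5.3 cannot be dropped. Algorithm 5.2 instead takes $\Delta_1=-u_2$. It finds $q_1=u_1$ and $(\theta_{1,0},\theta_{1,1})=(0,1)$, and ends at $p_2=u_2=p^*$.

**6.2. Matrices with definite symmetric part.** If GMRes stagnates at $s$, then $r_s^G$ is a nonzero vector of $\mathcal{K}_s$ orthogonal to $A\mathcal{K}_s$, so $\langle Ar_s^G,r_s^G\rangle=0$. This is impossible when $A+A^T$ is positive or negative definite. For such matrices Corollary 5.3 applies to all $b$ and $p_0$, in agreement with the classical condition for GCR [5].

## 7. Conclusions.

On a nonsingular linear system in exact arithmetic, the optimal step lengths of [6] make the residual orthogonal to the subspace on which the quasi-Newton matrix has been updated. The search direction is then the negative residual, and a dimension count identifies the iterates with those of GMRes. The agreement lasts until the solution is found or GMRes stagnates. If the latest orthonormal vector is used as the direction at each stagnating step, it always lasts until the solution is found, still with one matrix-vector product per step.

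## REFERENCES

[1] D. G. Anderson, *Iterative procedures for nonlinear integral equations*, J. Assoc. Comput. Mach., 12 (1965), pp. 547–560.

[2] A. Bucci and F. Durastante, *An equivalence result for sketched Anderson acceleration and sketched GMRES*, preprint, arXiv:2607.04904, 2026.

[3] J. Degroote, K.-J. Bathe, and J. Vierendeels, *Performance of a new partitioned procedure versus a monolithic procedure in fluid-structure interaction*, Comput. & Structures, 87 (2009), pp. 793–801.

[4] T. Eirola and O. Nevanlinna, *Accelerating with rank-one updates*, Linear Algebra Appl., 121 (1989), pp. 511–520.

[5] S. C. Eisenstat, H. C. Elman, and M. H. Schultz, *Variational iterative methods for nonsymmetric systems of linear equations*, SIAM J. Numer. Anal., 20 (1983), pp. 345–357.

[6] R. Haelterman, J. Degroote, D. Van Heule, and J. Vierendeels, *On the similarities between the quasi-Newton inverse least squares method and GMRes*, SIAM J. Numer. Anal., 47 (2010), pp. 4660–4679.

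[7] P. Jiránek and M. Rozložník, *Adaptive version of simpler GMRES*, Numer. Algorithms, 53 (2010), pp. 93–112.

[8] P. Jiránek, M. Rozložník, and M. H. Gutknecht, *How to make simpler GMRES and GCR more stable*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1483–1499.

[9] L. Nazareth, *A relationship between the BFGS and conjugate gradient algorithms and its implications for new algorithms*, SIAM J. Numer. Anal., 16 (1979), pp. 794–800.

[10] F. A. Potra and H. Engler, *A characterization of the behavior of the Anderson acceleration on linear problems*, Linear Algebra Appl., 438 (2013), pp. 1002–1011. Numbering as in arXiv:1102.0796.

[11] Y. Saad, *Acceleration methods for fixed-point iterations*, Acta Numer., 34 (2025), pp. 805–890.

[12] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.

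[13] C. Vuik and H. A. van der Vorst, *A comparison of some GMRES-like methods*, Linear Algebra Appl., 160 (1992), pp. 131–162.

[14] H. F. Walker and P. Ni, *Anderson acceleration for fixed-point iterations*, SIAM J. Numer. Anal., 49 (2011), pp. 1715–1735.

[15] H. F. Walker and L. Zhou, *A simpler GMRES*, Numer. Linear Algebra Appl., 1 (1994), pp. 571–581.
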